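\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\mathrm{C}}
\newcommand{\acx}{\underline{\mathrm{C}}}
\newcommand{\tay}{\mathrm{j}}
\newcommand{\VP}{\mathrm{VP}}
\newcommand{\VPb}{\overline{\mathrm{VP}}}
\newcommand{\VNP}{\mathrm{VNP}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\opt}{opt}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\begin{document}

\title{Approximative complexity estimates by the output degree in real elimination and polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Intrinsic algorithms for polynomial optimization run in time polynomial in a system degree, which accounts for auxiliary varieties and may be exponentially larger than the degree of the answer. We show that, for non-uniform approximative (border) complexity, the degree of the answer suffices. If a subset of $\R^m$ is defined by a formula of size $L$ with $k$ blocks of quantifiers, then every irreducible polynomial of degree $D$ which vanishes on an $(m-1)$--dimensional part of its boundary has approximative complexity $L^{O(k)}D^{O(1)}$. No regularity is assumed, and the formula may contain exponentials.

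\smallskip\noindent Together with a converse, this shows that a family of polynomials of polynomially bounded degree lies in the closure $\VPb$ of Valiant's class $\VP$ if and only if it consists of optimal value functions of polynomial programs of polynomial size. Moreover, the sign of the permanent cannot be decided in the real polynomial hierarchy unless $\VNP\subset\VPb$.

\smallskip\noindent We deduce non-uniform unit cost algorithms which minimize linear forms on a fixed compact basic semialgebraic set, in time polynomial in the size of its description and the degree of its value function. They reach any accuracy fixed in advance, and they are exact for regular constraints of polynomially bounded degree.
\end{abstract}

\section{Introduction}

We prove complexity bounds for real elimination and polynomial optimization whose only geometric parameter is the degree of the polynomial to be produced. The bounds are non-uniform. In the absence of regularity assumptions they refer to {\it approximative complexity}: the polynomial is a limit of polynomials computed by small arithmetic circuits. We also show that this measure is forced by the problem.

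\medskip
Bank, Giusti, Heintz and Safey El Din \cite{bghs} proposed to measure the cost of an optimization problem by a geometric invariant of the instance. Under regularity conditions they find a global minimizer, if one exists, with $L(nd)^{O(1)}\delta^3$ operations. Here $L$ is the size of a circuit for the input polynomials, $n$ is the number of variables and $d$ is the degree. For $s$ inequalities, of which at most $p$ are active at a time, their point searching bound has a further factor $\binom sp n^{O(p)}$. The {\it system degree} $\delta$ is the largest degree in a chain of complex varieties visited by the Kronecker algorithm \cite{gls}. The bounds of \cite{bghlms,gs,jkss} depend on such chains as well.

In convex algebraic geometry one measures a problem by the degree of the equation satisfied by its optimal value \cite{nr,rs}. The two measures can be far apart. The minimum of a linear form $c$ on the $r\times r$ matrices of rank one and norm one is a root of $\det(T^2I-cc^{t})$, a polynomial of degree $2r$. The variety of these matrices has degree $2\binom{2r-2}{r-1}$. So one would like to know whether the degree of the answer alone controls the complexity, however large or singular the varieties behind it are. We give three results on this question.

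\medskip
The first concerns elimination (Theorem \ref{t:elim}). Let $S\subset\R^m$ be defined by a first order formula of size $L$ with $k$ blocks of quantifiers. Let $P$ be an irreducible polynomial of total degree $D$ which vanishes on an $(m-1)$--dimensional part of the boundary of $S$. Then the approximative complexity of $P$ is at most
\[
L^{O(k)}D^{O(1)}.
\]
The formula is given by a circuit. Its degrees may be exponential, its real constants are arbitrary, and it may use the exponential function.

The second result shows that, for bounded $k$, this is exact up to a polynomial (Theorem \ref{t:char}). A family of polynomials of polynomially bounded degree has polynomial approximative complexity if and only if its members are optimal value functions of polynomial programs of polynomial size. The infima need not be attained. Thus the class $\VPb$, which is defined by a topological closure, is the low degree part of polynomial optimization, and also of the non-uniform polynomial hierarchy over the reals. Under the conjecture $\VNP\not\subset\VPb$ of \cite{bu} (see also \cite{blmw}), it follows that the permanent has no exact variational formula of polynomial size with a bounded number of levels, and that the real polynomial hierarchy differs from real parallel polynomial time (Corollary \ref{c:per}).

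The third result is algorithmic (Theorems \ref{t:approx} and \ref{t:exact}). Let $S$ be a compact basic semialgebraic set and let $D$ be the total degree of the equation of $c\mapsto\min_{x\in S}c\cdot x$. After a preprocessing which depends only on $S$ and the desired accuracy, each linear form of norm at most one is minimized with $(LD)^{O(1)}$ operations. This bound does not depend on the accuracy. For regular constraints we obtain an exact minimizer with $(LdD)^{O(1)}$ operations. No system degree and no combinatorial factor occurs. In contrast to \cite{bghs}, these algorithms are only non-uniform: we bound the length of the preprocessed data, but not the time needed to find them.

\medskip
The closest earlier result is due to B\"urgisser \cite{bu}. Extending work of Kaltofen \cite{ka}, he proved that a factor of degree $D$ of a polynomial of complexity $L$ has approximative complexity $(LD)^{O(1)}$, whatever its multiplicity. He deduced that checking the values of a polynomial of low degree is essentially as hard as approximating it. This corresponds to our first theorem for polynomial formulas without quantifiers. The general case does not follow by quantifier elimination \cite{bpr}, whose output has exponential size. Heintz, Krick, Puddu, Sabia and Waissbein \cite{hkpsw} compute elimination polynomials of a finite, generically unramified family from one complete fibre, at a cost which depends also on the cardinality of that fibre.

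From these papers we take two ideas: an equation can be recovered from a Taylor expansion of one of its roots, and multiplicities can be removed by a perturbation. Our main task is to obtain the Taylor expansion through the quantifiers. For this we show that the value of an iterated min--max problem is a critical value of a single function with a small circuit. The converse uses the correct test sequences of Heintz and Schnorr \cite{hs}. Their use for limits of circuits appears in \cite{cghmp,fs}.

\subsection{Notions and notations}

A {\it circuit} has variables and real constants as inputs and performs additions, subtractions and multiplications. Its {\it size} is the number of its nodes, where every variable counts as a node. The complexity $\cx(P)$ of a real polynomial $P$ is the least size of a circuit computing it. The {\it approximative complexity} $\acx(P)$ is the least $\sigma$ such that $P$ is a coefficientwise limit of polynomials of complexity at most $\sigma$. The condition $\acx(P)\le\sigma$ is preserved under limits.

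A {\it p--family} is a sequence $(P_n)$ of polynomials whose degrees and numbers of variables are polynomially bounded in $n$. It belongs to $\VP$ if $\cx(P_n)=n^{O(1)}$, and to $\VPb$ if $\acx(P_n)=n^{O(1)}$. Splitting each node into real and imaginary part shows that, for real polynomials, complex constants give the same classes. By the completeness of the permanent, $\VNP\subset\VPb$ holds if and only if $(\per_n)\in\VPb$. We refer to \cite{bcs,bu,blmw}.

\medskip
We fix an o--minimal structure on the real field, and {\it definable} means definable in it with real parameters. The reader may take the semialgebraic sets. Another choice is the structure generated by the exponential function \cite{wi}. We use the following standard facts \cite{vdd}.
\begin{itemize}
\item[(O1)] Definable sets and functions admit $C^r$ cell decompositions for each finite $r$. In particular, a definable function on an open subset of $\R^m$ is $C^r$ outside a closed set of dimension less than $m$. A definable subset of $\R^m$ without interior points has dimension less than $m$, is nowhere dense and has measure zero.
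\item[(O2)] For nonempty definable $A$ we have $\dim(\overline A\setminus A)<\dim A$.
\item[(O3)] Definable choice and curve selection hold.
\item[(O4)] For large arguments, a definable function of one variable is monotone and has constant sign.
\end{itemize}

An {\it extended circuit} may also contain gates $u\mapsto\theta(u)$, where $\theta:\R\to\R$ is any definable function. Each such gate counts as one node. The circuit is {\it of class $C^r$} if all these functions are. By the chain rule, the partial derivatives of the nodes of an extended circuit of size $s$ and class $C^r$ are computed by an extended circuit of size $O(s^2)$ and class $C^{r-1}$.

A {\it formula with $k$ blocks} is an expression
\[
(Q_1y_1\in\R^{n_1})\cdots(Q_ky_k\in\R^{n_k})\ \ \mathcal B(x,y_1,\ldots,y_k),\qquad Q_j\in\{\exists,\forall\}.
\]
Here $\mathcal B$ is a Boolean circuit whose inputs are conditions $F>0$, $F=0$ or $F<0$ on nodes $F$ of an extended circuit of class $C^\infty$. The {\it size} $L$ is the total number of nodes of the two circuits. We allow empty blocks and assume $1\le k\le L$ and $L\ge2$.

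We write $\partial S$ for the topological boundary of $S$ and $\tay^K_{x}f$ for the Taylor polynomial of order $K$ of $f$ at $x$. All constants hidden in the $O$--notation are absolute.

\subsection{Algorithmic tools}\label{ss:tools}

We shall use Strassen's {\it truncation} (see \cite{bcs}, Section 7.1). Let $N$ and $M$ be computed by a circuit of size $s$ and let $M(x_0)\ne0$. Then the homogeneous terms of degree at most $K$ of the expansion of $N/M$ at $x_0$ are computed by a circuit of size $sK^{O(1)}$. In particular, at the price of a factor $D^{O(1)}$, the polynomials which approximate a polynomial of degree $D$ may be taken of degree at most $D$.

The next two lemmas are versions of the lifting and the reconstruction step of \cite{ka}. We prove them in the form that we need.

\begin{lemma}\label{l:implicit}
Let $K\ge1$, and let $G:\R^m\times\R^r\to\R$ and $H:\R^m\times\R^r\to\R^r$ be computed by an extended circuit of size $s$ and class $C^K$. Suppose that $H(x_0,z_0)=0$ and that $J:=\partial_zH(x_0,z_0)$ is invertible. Let $z(x)$ be the implicit function and let $g(x):=G(x,z(x))$. Then $\cx(\tay^K_{x_0}g)\le(sK)^{O(1)}$.
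\end{lemma}

\begin{proof}
Replace each gate $\theta$ by its Taylor polynomial of order $K$ at the value which its argument takes at $(x_0,z_0)$. This does not change the Taylor polynomials of order $K$ of $G$ and $H$, and hence not those of $z$ and $g$. We now have an ordinary circuit of size $O(sK)$. Put
\[
z^{(0)}:=z_0,\qquad z^{(i+1)}:=z^{(i)}-J^{-1}H(x,z^{(i)}).
\]
Let $\mathfrak m$ be the maximal ideal of $\R[[x-x_0]]$. We have $H(x,z^{(i)})=(J+E_i)(z^{(i)}-z)$, where $E_i$ has entries in $\mathfrak m$. By induction, $z^{(i)}\equiv z$ modulo $\mathfrak m^{i+1}$. It remains to truncate $G(x,z^{(K)})$.
\end{proof}

\begin{lemma}\label{l:equation}
Let $P\in\R[X_1,\ldots,X_m,T]$ be irreducible of degree $D$. Let $P(x_0,t_0)=0$ and $\partial_TP(x_0,t_0)\neq0$, and let $\varphi$ be the analytic function with $\varphi(x_0)=t_0$ and $P(x,\varphi(x))=0$. Then, for $K:=D^2$,
\[
\cx(P)\le (D+1)^{O(1)}\,\cx(\tay^K_{x_0}\varphi)\qquad\text{and}\qquad\acx(P)\le (D+1)^{O(1)}\,\acx(\tay^K_{x_0}\varphi).
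\]
\end{lemma}

\begin{proof}
We may assume $(x_0,t_0)=0$ and $\partial_TP(0)=1$. Write $\varphi=\sum_{j\ge1}\varphi_j$ with $\varphi_j$ homogeneous of degree $j$. Let $Z$ be a new variable and put $P^*:=P(ZX,T)$. The substitution $X\mapsto ZX$ is an automorphism of $\R[X,Z,Z^{-1},T]$, and $Z$ does not divide $P^*$. Hence $P^*$ is irreducible in $\R[X,Z,T]$ and, by Gauss' lemma, in $\R(X)[Z,T]$. Its degree in $(Z,T)$ is $D$.

Consider the following linear condition on polynomials $Q\in\R(X)[Z,T]$ of degree at most $D$:
\begin{equation}\label{e:pade}
Q\Big(Z,\sum_{j=1}^K\varphi_jZ^j\Big)\equiv0\pmod{Z^{K+1}}.
\end{equation}
It holds for $P^*$. If it holds for $Q$, then $\R(X)[Z,T]/(P^*,Q)$ maps onto $\R(X)[Z]/(Z^{K+1})$, which has dimension $D^2+1$. By B\'ezout's theorem $P^*$ and $Q$ have a common factor, so $Q\in\R(X)P^*$. Thus $P^*$ is the only solution of (\ref{e:pade}) in which the monomial $T$ has coefficient $1$.

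Select a regular square subsystem, apply Cramer's rule and put $Z=1$. We obtain
\[
P=\frac{N(\varphi_1,\ldots,\varphi_K,T)}{M(\varphi_1,\ldots,\varphi_K)},
\]
where $N$ and $M$ have complexity polynomial in $D$, since determinants have division--free circuits of polynomial size. Choose $x_1$ at which the denominator does not vanish. Then $P$ is the Taylor polynomial of order $D$ of this quotient at $(x_1,0)$. Truncation gives the first bound.

For the second bound, let $\psi_\nu\to\tay_0^K\varphi$. Replace the $\varphi_j$ by the homogeneous components of $\psi_\nu$. For large $\nu$ the denominator still does not vanish at $x_1$, and the Taylor polynomials of order $D$ of the new quotients converge to $P$.
\end{proof}

\section{Quantified inequalities}\label{s:elim}

We fix an order $K\ge1$. Let $U\subset\R^m$ be open and let $f:U\to\R$ be definable. We call $f$ {\it $\sigma$--simple} if every nonempty open subset of $U$ contains a nonempty open set $W$ such that $f$ is $C^K$ on $W$ and
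\[
\acx(\tay^K_xf)\le\sigma\qquad\text{for all }x\in W.
\]
By continuity, this inequality then holds at {\it every} point near which $f$ is $C^K$. Our aim is to show that functions defined by short formulas are simple. The first step is that limits cost nothing.

\begin{lemma}\label{l:limit}
Let $f:U\times(0,1)\to\R$ be definable. Suppose that all functions $f_\eps:=f(\cdot,\eps)$ are $\sigma$--simple and that they converge pointwise to $f_0:U\to\R$ as $\eps\to0$. Then $f_0$ is $\sigma$--simple.
\end{lemma}

\begin{proof}
The points near which $f$ is not $C^K$ form a set of dimension at most $m$. By (O2), its closure meets $U\times\{0\}$ in dimension less than $m$. So any nonempty open subset of $U$ contains a ball $W$ such that $f$ is $C^K$ on $W\times(0,\eps_0)$ for some $\eps_0>0$. We shall replace $W$ several times by a smaller ball.

Let $g=\partial_x^\alpha f$ with $|\alpha|\le K$. We regard $g$ as a map to $[-\infty,\infty]$, which we identify semialgebraically with $[-1,1]$. The graph of $g$ has dimension $m+1$. Hence its closure meets $\{\eps=0\}$ in a set of dimension at most $m$. After shrinking $W$, this set has finite fibres over $W$. The fibre over $x$ consists of the cluster values of $g$ at $(x,0)$. It is an interval, because $g$ is continuous on the connected sets $W'\times(0,\eps')$, where $W'$ is a small ball around $x$. Therefore it is a point. So we may assume that every $\partial_x^\alpha f$ extends to a continuous map $W\times[0,\eps_0)\to[-\infty,\infty]$. Let $g_\alpha$ be its restriction to $\eps=0$.

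The function $g_0=f_0$ is finite. Suppose that $g_\alpha$ is finite on $W$ and that $|\alpha|<K$. If $g_{\alpha+e_i}$ were infinite on all of $W$, then $\partial_i\partial_x^\alpha f_\eps$ would tend uniformly to $+\infty$ or to $-\infty$ on a compact segment in direction $e_i$. This contradicts the convergence of $\partial^\alpha_xf_\eps$ at the two ends of the segment. Hence $g_{\alpha+e_i}$ is finite on a smaller ball.

After finitely many steps we reach a ball on which all derivatives of $f_\eps$ of order at most $K$ converge uniformly. There $f_0$ is $C^K$ and $\tay^K_xf_\eps\to\tay^K_xf_0$. Since $\acx(\tay^K_xf_\eps)\le\sigma$ for $\eps<\eps_0$, the lemma follows.
\end{proof}

\begin{lemma}\label{l:box}
Let $H(x,z)$ be computed by an extended circuit of size $s$ and class $C^{K+1}$, and let $B\subset\R^r$ be a compact box. Then $\mu(x):=\min_{z\in B}H(x,z)$ is $(sK)^{O(1)}$--simple.
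\end{lemma}

\begin{proof}
For $b\in\R^r$ put $\mu_b(x):=\min_{z\in B}(H(x,z)-b\cdot z)$. Let $\Sigma$ be the set of pairs $(x,b)$ such that $z\mapsto H(x,z)-b\cdot z$ has a degenerate critical point on some relatively open face of $B$ of positive dimension. If $z_I$ denotes the free coordinates of the face, this means that $b_I$ is a critical value of the $C^1$ map $z_I\mapsto\nabla_{z_I}H(x,z)$. By the theorems of Sard and Fubini, the definable set $\Sigma$ has measure zero. Hence the vectors $b$ for which $\Sigma_b:=\{x\mid(x,b)\in\Sigma\}$ is nowhere dense form a dense definable set.

Let $b$ be such a vector, and choose definably a minimizer $z(x)$ for $\mu_b(x)$. Every nonempty open set contains a nonempty open set, disjoint from $\Sigma_b$, on which $z(x)$ is continuous and stays in one open face. There $z_I(x)$ solves $\nabla_{z_I}H=b_I$ with invertible Jacobian, so it is locally the implicit function. If the face is a vertex, $z(x)$ is constant. By Lemma \ref{l:implicit}, $\mu_b$ is $(sK)^{O(1)}$--simple, with a bound independent of $b$.

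By curve selection there is a definable curve $b(\eps)\to0$ of such vectors. Since $\mu_{b(\eps)}\to\mu$, Lemma \ref{l:limit} applies.
\end{proof}

\subsection{Converting min--max values into critical values}

A {\it min--max function} of size $s$ with $k$ levels is a function
\[
v(x)=\opt_{y_1\in[-1,1]^{n_1}}\cdots\opt_{y_k\in[-1,1]^{n_k}}F(x,y_1,\ldots,y_k),
\]
where each $\opt$ is $\min$ or $\max$, and $F$ is computed by an extended circuit of size $s\ge2$ and class $C^{K+2}$. Such a function is definable and locally Lipschitz.

Lemma \ref{l:box} cannot simply be iterated. It describes an inner value function at its generic points, whereas an outer optimum is often attained at a point where the inner one is not differentiable. We therefore treat all levels at once.

\begin{lemma}\label{l:tree}
Let $v$ be a min--max function of size $s$ with $k\ge1$ levels. There is a function $\Lambda:\R^m\times\R^r\to\R$, computed by an extended circuit of size $s^{O(k)}$ and class $C^{K+2}$, such that $v(x)$ is a critical value of $\Lambda(x,\cdot)$ for every $x\in\R^m$.
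\end{lemma}

\begin{proof}
The polynomial $\pi(w):=(3w-w^3)/2$ maps both $[-1,1]$ and $[-2,2]$ onto $[-1,1]$. Apply it to each coordinate and put $f(x,w):=F(x,\pi(w))$. Fix $x$ and omit it from the notation. Let $v_k:=f$ and
\[
v_{j-1}(w_1,\ldots,w_{j-1}):=\opt_{w_j\in[-1,1]^{n_j}}v_j(w_1,\ldots,w_j),
\]
so that $v_0=v(x)$. Since $v_j$ depends on $w_j$ only through $\pi(w_j)$, an optimal $w_j\in[-1,1]^{n_j}$ is also optimal in $[-2,2]^{n_j}$, of which it is an interior point.

The functions $v_j$ are definable and locally Lipschitz. Let $\partial^\circ v_j$ denote Clarke's generalized gradient. We need three of its properties (\cite{cl}, Sections 2.1, 2.3 and 2.5). Its graph is closed. If $g$ is $C^1$ and $v_j-g$ has a local extremum at a point, then $\nabla g\in\partial^\circ v_j$ there. Finally, $\partial^\circ v_j(u)$ is the convex hull of the limits of gradients along sequences tending to $u$ which avoid any prescribed set of measure zero.

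Put $q:=s+1$ and let $2\le j\le k$. We claim that each $\xi\in\partial^\circ v_{j-1}(u)$ is a convex combination of vectors $\xi_1,\ldots,\xi_q$ for which there are points $w^{(1)},\ldots,w^{(q)}$ with
\begin{equation}\label{e:danskin}
v_j(u,w^{(i)})=v_{j-1}(u),\qquad(\xi_i,0)\in\partial^\circ v_j(u,w^{(i)}).
\end{equation}
Indeed, by Carath\'eodory's theorem and (O1), we may take each $\xi_i$ of the form $\lim_\nu\nabla v_{j-1}(u_\nu)$, where $u_\nu\to u$ and $v_{j-1}$ is $C^1$ near $u_\nu$. Let $\omega_\nu\in[-1,1]^{n_j}$ be optimal for $u_\nu$. The function $v_j(u',w)-v_{j-1}(u')$ does not change sign for $w\in[-2,2]^{n_j}$, and it vanishes at $(u_\nu,\omega_\nu)$. So it has a local extremum there, and $(\nabla v_{j-1}(u_\nu),0)\in\partial^\circ v_j(u_\nu,\omega_\nu)$. A cluster point $w^{(i)}$ of the $\omega_\nu$ satisfies (\ref{e:danskin}).

Consider now the complete $q$--ary tree with levels $1,\ldots,k$, the root being at level $1$. We attach to each node $\tau$ of level $j$ a label $w_\tau\in\R^{n_j}$, a weight $\lambda_\tau\ge0$ and a vector $\zeta_\tau\in\partial^\circ v_j(u_\tau)$. Here $u_\tau$ is the sequence of labels from the root to $\tau$. The root receives an optimal $w_1$, the weight $1$ and the vector $0$. For an inner node $\tau$, apply the claim to write $\zeta_\tau=\sum_i\kappa_i\xi_i$ as a convex combination. Its $i$th child receives the label $w^{(i)}$, the weight $\kappa_i\lambda_\tau$ and the vector $(\xi_i,0)$.

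For each leaf $\ell$ we have $f(u_\ell)=v(x)$ and $\zeta_\ell=\nabla f(u_\ell)$, and the weights of the leaves add up to $1$. Induction from the leaves gives, for each node $\tau$ of level $j$,
\[
\lambda_\tau\zeta_\tau=\sum_{\ell\text{ below }\tau}\lambda_\ell\,\nabla_{(w_1,\ldots,w_j)}f(u_\ell).
\]
The last block of $\zeta_\tau$ is zero by construction. Hence
\begin{equation}\label{e:balance}
\sum_{\ell\text{ below }\tau}\lambda_\ell\,\nabla_{w_j}f(u_\ell)=0.
\end{equation}

Now regard all labels and all leaf weights but one as independent variables $z$. The remaining weight is determined by $\sum_\ell\lambda_\ell=1$. Put
\[
\Lambda(x,z):=\sum_\ell\lambda_\ell\,f(x,u_\ell).
\]
This function does not depend on the choices made above, and it has a circuit of size $O(sq^{k-1})$. At the point just constructed its value is $v(x)$. Its derivatives with respect to the labels vanish by (\ref{e:balance}). Those with respect to the weights vanish because all $f(x,u_\ell)$ are equal.
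\end{proof}

\begin{corollary}\label{c:minmax}
A min--max function $v$ of size $s$ with $k\ge1$ levels is $s^{O(k)}K^{O(1)}$--simple.
\end{corollary}

\begin{proof}
Let $A$ be the set of pairs $(x,t)$ such that $t$ is a critical value of $\Lambda(x,\cdot)$. It is definable. Its fibres over $\R^m$ are finite, because a $C^1$ function is constant on each $C^1$ cell contained in its critical set. Choose definably a critical point $z(x)$ with value $v(x)$.

By (O1), every nonempty open set contains a ball $W$ on which $z$ is continuous and over which $A$ is a finite disjoint union of graphs of continuous functions. One of these is $v$. Fix $x_0\in W$. After shrinking $W$ around $x_0$, there is an open interval $I$ containing $v(x_0)$ such that $A\cap(W\times I)$ is the graph of $v|_W$. Shrinking $W$ again, we find a compact box $B$ with $z(W)\subset B$ and $\Lambda(W\times B)\subset I$.

Thus, for $x\in W$, the function $\Lambda(x,\cdot)$ has a critical point in $B$, and all its critical points in $B$ have value $v(x)$. Since $B$ is compact, this implies
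\[
v(x)=\lim_{\eps\to0}\ \min_{z\in B}\Big(\Lambda(x,z)+\frac1\eps\,\|\nabla_z\Lambda(x,z)\|^2\Big),\qquad x\in W.
\]
The assertion follows from Lemmas \ref{l:box} and \ref{l:limit}.
\end{proof}

\subsection{Converting formulas into min--max functions}

It remains to deal with unbounded quantifiers and with sets that are neither open nor closed. Related normal forms for sentences with integer coefficients are obtained in \cite{ss} from effective bounds. We need no effective bound, since a rapidly growing function costs one gate. The following fact is known \cite{dm}, and we recall its proof.

\begin{lemma}\label{l:growth}
For each definable $g:\R^N\times\R\to\R$ there is a definable function $\theta:\R\to(0,\infty)$ of class $C^{K+2}$ such that, for every $x$, we have $g(x,a)<\theta(a)$ for all sufficiently large $a$.
\end{lemma}

\begin{proof}
By (O1), $\R^N$ is a finite union of cells $C$ such that $g$ is continuous on $\{(x,a)\mid x\in C,\ a\ge\rho_C(x)\}$ for a continuous definable function $\rho_C$. Cells are locally closed. So, for $a>0$, the set of $x\in C$ with $\|x\|\le a$, $\rho_C(x)\le a$ and $\dist(x,\overline C\setminus C)\ge1/a$ is compact. Let $\psi(a)$ be the maximum of $a$ and of the values of $g(\cdot,a)+1$ on these finitely many sets. Each $x$ belongs to one of the sets for all large $a$. The function $\psi$ is definable, hence increasing and $C^{K+2}$ on some interval $(c-1,\infty)$ with $c>1$. Put $\theta(a):=\psi(c+a^2)$.
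\end{proof}

We say that a min--max function $v(x,a)$ {\it presents} the set
\[
\{x\mid v(x,a)\le0\text{ for all sufficiently large }a\}.
\]
By (O4), for $x$ outside this set we have $v(x,a)>0$ for all sufficiently large $a$.

\begin{lemma}\label{l:present}
A set defined by a formula of size $L$ with $k$ blocks is presented by a min--max function of size $O(L)$ with at most $2k+2$ levels.
\end{lemma}

\begin{proof}
For each node $F$ whose sign is tested, introduce variables $e,u,u'$ and the equations $e^3=e$, $uu'=1$ and $F=eu^2$. They are solvable, and they force $e$ to be the sign of $F$. The truth value of $\mathcal B$ is a polynomial in these signs with a circuit of size $O(L)$. Hence $\mathcal B(x,y)$ is equivalent to $\exists z\,(H(x,y,z)\le0)$, where $H$ is a sum of squares of size $O(L)$. The set $\{H\le0\}$ is presented by $H$, with no levels. It now suffices to treat complements and projections.

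Let $v$ present $S$. Apply Lemma \ref{l:growth} to the function which equals $1/v$ where $v>0$, and $0$ elsewhere. Then $1/\theta(a)-v(x,a)$ presents the complement of $S$. It is a min--max function with the same number of levels and $O(1)$ additional nodes.

Let $v(x,y,a)$ present $S\subset\R^m\times\R^n$, and let $S'\subset\R^m$ be the projection of $S$. For $a,b>0$ put
\[
w(x,a,b):=\min_{y\in[-a,a]^n}\ \max_{a'\in[a,a+b]}v(x,y,a').
\]
If $x\in S'$ and $a$ is large, then $w(x,a,b)\le0$ for all $b$. Let $x\notin S'$ and $a>0$. The compact sets
\[
\{y\in[-a,a]^n\mid v(x,y,a')\le0\text{ for all }a'\in[a,a+b]\}
\]
decrease with $b$ and have empty intersection. So they are empty, and $w(x,a,b)>0$, as soon as $b$ exceeds a definable threshold $g(x,a)$. Extend $g$ by zero and choose $\theta$ by Lemma \ref{l:growth}. Then $w(x,a,\theta(a))$ presents $S'$. The substitutions $y=a\hat y$ and $a'=a+\theta(a)(1+\hat a)/2$ turn it into a min--max function with two more levels and $O(n+1)$ more nodes.
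\end{proof}

\begin{proposition}\label{p:jets}
Let $U\subset\R^m$ be open, and let the graph of $\varphi:U\to\R$ be defined by a formula of size $L$ with $k$ blocks. If $\varphi$ is $C^K$ near $x_0$, then
\[
\acx(\tay^K_{x_0}\varphi)\le L^{O(k)}K^{O(1)}.
\]
\end{proposition}

\begin{proof}
We show that $\varphi$ is $L^{O(k)}K^{O(1)}$--simple. Let $v(x,t,a)$ present the graph, as in Lemma \ref{l:present}. Choose definably $a(x)>|\varphi(x)|$ such that $v(x,\varphi(x),a')\le0$ for all $a'\ge a(x)$. Every nonempty open subset of $U$ contains a ball $W$ on which $a(x)$ is bounded by a constant $a$. For $x\in W$ and $b>0$ put
\[
g_b(x,t):=\max_{a'\in[a,a+b],\ \lambda\in[0,b]}\big(t+\lambda\,v(x,t,a')\big),\qquad\varphi_b(x):=\min_{|t|\le a}g_b(x,t).
\]
We have $g_b(x,t)\ge t$, with equality for $t=\varphi(x)$. For $t\ne\varphi(x)$, the value $g_b(x,t)$ increases to $+\infty$ with $b$. By continuity and monotonicity, this divergence is uniform on compact sets of values $t$ which avoid $\varphi(x)$. Hence $\varphi_b(x)\to\varphi(x)$ as $b\to\infty$.

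Each $\varphi_b$ is the restriction of a min--max function of size $O(L)$ with $O(k)$ levels. We conclude by Corollary \ref{c:minmax} and Lemma \ref{l:limit}.
\end{proof}

\subsection{Finding equations for the boundary}

Let $S\subset\R^m$ be defined by a formula of size $L$ with $k$ blocks. Let $P$ be an irreducible real polynomial of degree $D$, let $V$ be its real zero set, and suppose that $\dim(\partial S\cap V)=m-1$. For $m=1$ the polynomial $P$ is linear, so let $m\ge2$.

Both $\partial S$ and $V$ have dimension $m-1$. The points of $V$ where $\nabla P$ vanishes form a set of dimension at most $m-2$. By (O2), the same holds for the points of $\partial S\cap V$ which lie in the closure of $\partial S\setminus V$ or of $V\setminus\partial S$. Choose a point of $\partial S\cap V$ outside these sets. After a permutation of the coordinates, it has a box neighborhood in which $\partial P/\partial X_m\ne0$ and in which both $\partial S$ and $V$ coincide with the graph of an analytic function $\varphi$ of $m-1$ variables.

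A point $x$ lies in $\partial S$ if and only if
\[
\forall\eta\ \exists u,u'\ \Big(\eta=0\ \vee\ \big(\|u-x\|^2+\|u'-x\|^2\le\eta^2\ \wedge\ u\in S\ \wedge\ u'\notin S\big)\Big).
\]
So the graph of $\varphi$ is defined by a formula of size $O(L)$ with at most $2k+2$ blocks. We apply Proposition \ref{p:jets} with $K=D^2$, and then Lemma \ref{l:equation}. This proves our main result.

\begin{theorem}\label{t:elim}
Let $S\subset\R^m$ be defined by a formula of size $L$ with $k$ blocks. Let $P\in\R[X_1,\ldots,X_m]$ be an irreducible polynomial of degree $D$ such that $\partial S\cap\{P=0\}$ has dimension $m-1$. Then
\[
\acx(P)\le L^{O(k)}D^{O(1)}.
\]
\end{theorem}

Varieties of higher codimension are covered through their Chow forms. The following statement may be compared with the uniform and exact bounds of \cite{jkss}, which depend on a system degree.

\begin{corollary}
Let the semialgebraic set $S\subset\R^m$ be defined by a formula of size $L$ with $k$ blocks. Let $W\subset\C^m$ be an irreducible component of its Zariski closure, and let $D:=\deg W$. Then the Chow form of $W$, normalized to be real, has approximative complexity $L^{O(k)}D^{O(1)}$.
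\end{corollary}

\begin{proof}
Let $r:=\dim W$. There is a ball $B$ such that $S\cap B$ is an $r$--dimensional, hence Zariski dense, subset of $W$. Let $S'$ be the set of $(r+1)$--tuples of real affine forms with a common zero in $S\cap B$. It is a Zariski dense semialgebraic subset of the hypersurface defined by the Chow form. So it has codimension one and is contained in its own boundary. It has a formula of size $O(L^2)$ with $k+1$ blocks. The Chow form is irreducible of degree $(r+1)D$, and Theorem \ref{t:elim} applies.
\end{proof}

Let us comment on the exponent $O(k)$. Ryser's formula writes $\per_n$ as a sum of $2^n$ terms, given by one circuit of polynomial size in the matrix and $n$ bits. To verify the value of such a sum, one may guess about $n$ partial sums, check their total, and choose universally one of them for further verification. Each round uses two blocks and fixes $\lfloor\log_2n\rfloor$ bits. So the graph of $\per_n$ has a formula of polynomial size with $O(n/\log n)$ blocks. An exponent $o(k)$ in Theorem \ref{t:elim} would therefore give $\acx(\per_n)=2^{o(n)}$.

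\section{Optimization}

\subsection{Optimal value functions}

A {\it polynomial program} of size $L$ consists of polynomials $G,F_1,\ldots,F_s$ in parameters $x$ and unknowns $y$, computed by an ordinary circuit of size $L$. Its {\it value function} is
\[
v(x):=\inf\{G(x,y)\mid F_1(x,y)\ge0,\ldots,F_s(x,y)\ge0\}.
\]
The set $\{(x,t)\mid t>v(x)\}$ has an existential formula of size $O(L)$. Its boundary contains $(x,v(x))$ whenever $v(x)$ is finite. By Theorem \ref{t:elim}, an irreducible polynomial $P$ of degree $D$ with $P(x,v(x))=0$ on a nonempty open set satisfies
\begin{equation}\label{e:value}
\acx(P)\le(LD)^{O(1)}.
\end{equation}
We now prove a converse.

\begin{proposition}\label{p:converse}
Let $P\in\R[X_1,\ldots,X_m]$ have degree at most $D$ and let $\acx(P)\le\sigma$, where $D,\sigma\ge2$. Then $P$ is, on all of $\R^m$, the value function of a polynomial program of size $(\sigma D)^{O(1)}$. The program has two constraints, and they do not involve $x$.
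\end{proposition}

\begin{proof}
Up to the values of the constants there are only finitely many circuits of size at most $\sigma$. So one of them suffices to approximate $P$. Regard its constants as variables $\alpha\in\R^\sigma$ and truncate with respect to $X$. We obtain a polynomial $A(\alpha,X)$ of complexity $\sigma D^{O(1)}$ and of degree at most $D$ in $X$, together with a sequence $\alpha_\nu$ such that $A(\alpha_\nu,\cdot)\to P$.

In the real vector space of polynomials of degree at most $D$, let $\mathcal K$ be the Zariski closure of
\[
\{\lambda\,(A(\alpha,\cdot)-P)\mid\lambda\in\R,\ \alpha\in\R^\sigma\}.
\]
This is an algebraic cone of dimension at most $\sigma+1$. Pick a nonzero polynomial in each of its components of positive dimension, and a point $p_0\in\R^m$ at which none of them vanishes. The condition $g(p_0)=0$ defines a subcone of smaller dimension, unless $\mathcal K=\{0\}$. Continuing in this way, we find $p_0,\ldots,p_\sigma$ such that $0$ is the only element of $\mathcal K$ vanishing at all these points.

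The elements of $\mathcal K$ of norm one form a compact set. Hence there is $M>0$ such that the sum of the absolute values of the coefficients of each $g\in\mathcal K$ is at most $M(\sum_ig(p_i)^2)^{1/2}$. Therefore the constraints
\[
\rho\ge0,\qquad\rho^2\ge\sum_{i=0}^\sigma\big(A(\alpha,p_i)-P(p_i)\big)^2
\]
imply $|A(\alpha,x)-P(x)|\le M\rho\,(1+\|x\|^2)^D$ for all $x$. Under these constraints on $(\alpha,\rho)$, minimize
\[
G:=A(\alpha,x)+M\rho\,(1+\|x\|^2)^D.
\]
Every feasible point satisfies $G\ge P(x)$. Along the sequence $\alpha_\nu$, with the least feasible $\rho$, we have $G\to P(x)$. The numbers $M$ and $P(p_i)$ and the coordinates of the $p_i$ are constants of the circuit, so the size is as stated.
\end{proof}

The graph of the value function of a program of size $L$ has a formula of size $O(L)$ with a bounded number of blocks. The graph of a polynomial $P$ is its own boundary, and $T-P$ is irreducible. Combining Proposition \ref{p:converse} with Theorem \ref{t:elim}, we obtain the following characterization.

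\begin{theorem}\label{t:char}
For a p--family $(P_n)$ of real polynomials the following are equivalent.
\begin{itemize}
\item[(i)] The family belongs to $\VPb$.
\item[(ii)] The $P_n$ are value functions of polynomial programs of size $n^{O(1)}$.
\item[(iii)] The graphs of the $P_n$ are defined by formulas of size $n^{O(1)}$ with a bounded number of blocks.
\end{itemize}
In (iii) it makes no difference whether ordinary or extended circuits are used.
\end{theorem}

In particular, if Theorem \ref{t:elim} held with $\cx$ in place of $\acx$, even for one block and ordinary circuits, then $\VP$ and $\VPb$ would coincide.

\medskip
For the next statement let $X$ be a $2n\times2n$ matrix with Frobenius norm $\|X\|$, and put
\[
H_n(T,X):=\prod_{j=1}^n\big(T^2-j\|X\|^2\big)+\tfrac18\per_{2n}(X).
\]
Let $\|X\|=1$. Then $|\per_{2n}(X)|$ is at most the product of the $\ell^1$--norms of the rows, which is at most $1$. At the points $T^2=\frac12,\frac32,\ldots,n+\frac12$ the product in $H_n$ alternates in sign and has absolute value at least $\frac14$. So all roots of $H_n(\cdot,X)$ are real, and the form $H_n$ is hyperbolic. Its closed hyperbolicity cone is the convex cone $\{T\ge\rho_n(X)\}$, where $\rho_n(X)$ is the largest root.

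\begin{corollary}\label{c:per}
Suppose that $\VNP\not\subset\VPb$. Then none of the following sequences of sets can be defined by formulas of size $n^{O(1)}$ with a bounded number of blocks:
\begin{itemize}
\item[(i)] the sets $\{\per_n>0\}$;
\item[(ii)] the graphs of $\per_n$ over arbitrary nonempty open sets;
\item[(iii)] the hyperbolicity cones of the $H_n$.
\end{itemize}
In particular, $\mathrm{PH}_\R\ne\mathrm{PAR}_\R$ in the model of Blum, Shub and Smale, and the cones in (iii) are not projections of spectrahedra of polynomial size.
\end{corollary}

\begin{proof}
The permanent is irreducible and changes sign along a smooth piece of its zero set. So (i) and (ii) follow from Theorem \ref{t:elim}, applied to $\per_n$ and to $T-\per_n$. A short formula for the cone in (iii) gives one for the graph of $\rho_n$, and hence for the graph of $\per_{2n}=-8\prod_j(\rho_n^2-j\|X\|^2)$.

Each problem in $\mathrm{PH}_\R$ has formulas of polynomial size with a bounded number of blocks \cite{bcss}, whereas the sign of the permanent can be decided in parallel polynomial time. Finally, a symmetric matrix is positive semidefinite if and only if it equals $BB^t$ for some $B$. So a projected spectrahedron of polynomial size has an existential formula of polynomial size.
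\end{proof}

By (ii), no program of polynomial size with a bounded number of nested minima and maxima has the permanent as its exact value, under the stated conjecture. This holds even if the program is nonconvex and contains exponentials and logarithms. For spectrahedra without projection, conditional lower bounds of type (iii) were obtained by Oliveira \cite{ol} under the weaker assumption $\VP\ne\VNP$.

\subsection{Geometric considerations}

We turn from the optimal value to the optimal points. Let $F_1,\ldots,F_s\in\R[X_1,\ldots,X_n]$ be computed by an ordinary circuit $\beta$ of size $L$, and suppose that
\[
S:=\{x\in\R^n\mid F_1=\cdots=F_p=0,\ F_{p+1}\ge0,\ldots,F_s\ge0\}
\]
is nonempty and compact. We study
\[
h(c):=\min_{x\in S}c\cdot x,\qquad c\in\R^n.
\]
A family of polynomial objectives $\sum_ic_iG_i$ is brought into this form by adjoining new variables equal to the $G_i$. What follows then refers to the enlarged set.

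The function $h$ is continuous and semialgebraic. It is analytic on finitely many connected open sets with dense union. So the ideal of its graph is generated by a product $P=P_1\cdots P_r$ of distinct irreducible polynomials in $(c,T)$, each of which vanishes on the graph over some nonempty open set. Since $h$ is positively homogeneous, $P$ is a form. We call
\[
D:=\deg P
\]
the {\it value degree} of $S$. It depends only on the convex hull of $S$. For a polytope it is the number of vertices. From (\ref{e:value}) we deduce
\begin{equation}\label{e:P}
\acx(P)\le(LD)^{O(1)}.
\end{equation}

Each $P_i$ involves $T$. Hence the resultant $\Delta(c)$ of $P$ and $\partial_TP$ with respect to $T$ is a nonzero form of degree at most $D^2$, and it lies in the ideal $(P,\partial_TP)$. We fix $e\in\R^n$ with $\Delta(e)\ne0$. For {\it every} $c$, the polynomial $\Delta(c+Ze)\in\R[Z]$ is nonzero, since its leading coefficient is $\Delta(e)$. Finally, put
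\[
\xi(c,t):=-\frac{\nabla_cP(c,t)}{\partial_TP(c,t)}.
\]

\begin{lemma}\label{l:gradient}
If $t$ is a simple root of $P(c,\cdot)$, then $c\cdot\xi(c,t)=t$. If $\Delta(c)\ne0$, then $h(c)$ is a simple root, $h$ is analytic near $c$, and $\xi(c,h(c))$ is the only minimizer of $c$ on $S$.
\end{lemma}

\begin{proof}
The first assertion is Euler's identity. Let $\Delta(c)\ne0$. Then $\partial_TP(c,h(c))\ne0$. Being continuous, $h$ agrees near $c$ with the implicit function, and $\nabla h(c)=\xi(c,h(c))$. If $x$ is a minimizer, the function $c'\mapsto c'\cdot x-h(c')$ is nonnegative and vanishes at $c$. Hence $x=\nabla h(c)$.
\end{proof}

For exact computations we use the following condition. It is implied by Condition A of \cite{bghs}.

\medskip\noindent{\bf Condition R}

\smallskip\noindent{\it At each point of $S$, the gradients of those $F_i$ which vanish there are linearly independent.}

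\begin{lemma}\label{l:exact}
If Condition R holds, then $\cx(P)\le(LD)^{O(1)}$.
\end{lemma}

\begin{proof}
Fix a factor $P_i$. There is a nonempty open set $W$ on which $P_i(c,h(c))=0$ and $\Delta(c)\ne0$, and on which the set $I$ of constraints vanishing at the minimizer $x(c)=\nabla h(c)$ is constant. By Condition R there are unique multipliers $\lambda(c)\in\R^I$ with $c=\sum_{j\in I}\lambda_j(c)\nabla F_j(x(c))$, and they are analytic in $c$.

Let $\mathcal N$ be the manifold of pairs $(x,\lambda)$ such that the $F_j$, $j\in I$, vanish at $x$ with independent gradients. It has dimension $n$. The map $\Psi(x,\lambda):=\sum_{j\in I}\lambda_j\nabla F_j(x)$ from $\mathcal N$ to $\R^n$ has the smooth right inverse $c\mapsto(x(c),\lambda(c))$ on $W$. So its differential is bijective at these points. This means that the square system
\[
F_j(x)=0\quad(j\in I),\qquad\Psi(x,\lambda)-c=0
\]
has there an invertible Jacobian with respect to $(x,\lambda)$. Apply Lemma \ref{l:implicit} to $h(c)=c\cdot x(c)$ with $K=(\deg P_i)^2$, and then the first bound of Lemma \ref{l:equation}. This gives $\cx(P_i)\le(LD)^{O(1)}$. There are at most $D$ factors.
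\end{proof}

\subsection{Algorithms}

We count arithmetic operations and comparisons in $\R$ at unit cost. Besides $\beta$ and $c$, our algorithms receive an {\it advice}. This is a list of real numbers which does not depend on $c$, and whose main part encodes a circuit. Each coordinate of the output is given as a root of a univariate polynomial, specified by its Thom encoding. We use that sign determination, comparison of such roots and quantifier elimination with a bounded number of variables take time polynomial in the number and the degrees of the polynomials involved (\cite{bpr}, Chapters 10 and 11).

\subsubsection{Arbitrary constraints}

Let $\eps>0$, and let $R\ge1$ bound the norm on $S$. For $\eta>0$ put
\[
S_\eta:=\{x\mid\|x\|\le R+1,\ \ |F_i(x)|\le\eta\ \ (i\le p),\ \ F_i(x)\ge-\eta\ \ (i>p)\}.
\]
These are compact neighborhoods of $S$ with intersection $S$. Fix $\eta$ such that all points of $S_\eta$ have distance at most $\eps$ from $S$. Then fix $0<\eps'\le\eps/2$ such that all points at distance at most $\eps'$ from $S$ lie in $S_\eta$. Rescale $e$ so that $D^2R\|e\|\le\eps/4$.

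For $\|c\|\le1$ put $c_j:=c+je$, where $0\le j\le D^2$. Each minimizer $x$ of $c_j$ satisfies $c\cdot x\le h(c)+\eps/2$. Moreover, $\Delta(c_j)\ne0$ for at least one $j$. So the continuous function $\max_j|\partial_TP(c_j,h(c_j))|$ has a lower bound $\gamma>0$ on the unit ball. Thus, for every $c$ in this ball, one of the points $(c_j,h(c_j))$ lies in the compact set
\[
E:=\{(c',h(c'))\mid\|c'\|\le1+D^2\|e\|,\ \ |\partial_TP(c',h(c'))|\ge\gamma\}.
\]
By the proof of Lemma \ref{l:gradient}, $\xi(c',t)$ is the minimizer of $c'$ for each $(c',t)\in E$.

By (\ref{e:P}), arbitrarily close to $P$ there are polynomials $\tilde P$ of degree at most $D$ and complexity $(LD)^{O(1)}$. Put $\tilde\xi:=-\nabla_c\tilde P/\partial_T\tilde P$. Since $E$ is compact and consists of simple roots, we may choose $\tilde P$ with the following property: for each $(c',t)\in E$, the polynomial $\tilde P(c',\cdot)$ has a simple real root $\tilde t$ with $\|\tilde\xi(c',\tilde t)-\xi(c',t)\|\le\eps'$. The advice consists of $D,R,\eta,e$ and a circuit for $\tilde P$ and its partial derivatives.

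\medskip
On input $c$, the algorithm considers the points $\tilde\xi(c_j,t)$, where $0\le j\le D^2$ and $t$ is a simple real root of $\tilde P(c_j,\cdot)$. It keeps those which lie in $S_\eta$ and returns one with the least value of $c$. By our choices, one of the points kept has value at most $h(c)+\eps$.

To carry this out for a given $j$, compute $\tilde P(c_j,T)$ and the partial derivatives by interpolation. By gcd computations, find the polynomial $A_j$ whose roots are the simple roots of $\tilde P(c_j,T)$, and skip $j$ if there are none. The denominator of $\tilde\xi$ is invertible modulo $A_j$. So we can run $\beta$ on $\tilde\xi$ in $\R[T]/(A_j)$. It remains to determine signs and to compare roots of polynomials of degree at most $D$. We have proved the following.

\begin{theorem}\label{t:approx}
There is an algorithm with the following property. Let $S\subset\R^n$ be a nonempty compact basic closed semialgebraic set of value degree $D$, given by a circuit $\beta$ of size $L$, and let $\eps>0$. Then there is an advice of length $(LD)^{O(1)}$ with which, for every $c\in\R^n$ with $\|c\|\le1$, the algorithm computes in time $(LD)^{O(1)}$ a point $x$ satisfying
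\[
\dist(x,S)\le\eps\qquad\text{and}\qquad c\cdot x\le\min_{y\in S}c\cdot y+\eps.
\]
Neither bound depends on $\eps$ or on the degrees of the constraints.
\end{theorem}

Some advice is to be expected. Given a Boolean formula, let $S$ consist of the origin and of the points $(x,1)$, where $x\in\{0,1\}^n$ satisfies the formula. This set has equations of polynomial size, and $D\le2$ if there is at most one solution. Maximizing the last coordinate with $\eps=1/3$ decides satisfiability. Under the promise of at most one solution, this problem is still NP--hard for randomized reductions \cite{vv}.

\subsubsection{Regular constraints}

Suppose now that Condition R holds and that $\deg F_i\le d$ for all $i$. The advice consists of $d,D,e$ and a circuit for $P$ and its partial derivatives. It has length $(LD)^{O(1)}$ by Lemma \ref{l:exact}.

For an arbitrary input $c\in\R^n$ consider the plane semialgebraic set
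\[
\Gamma:=\{(z,t)\mid z>0,\ \ P(c+ze,t)=0,\ \ \partial_TP(c+ze,t)\ne0,\ \ \xi(c+ze,t)\in S\}.
\]
After multiplying each $F_i(\xi)$ by $(\partial_TP)^{2d}$, we obtain a description of $\Gamma$ by $O(L)$ bivariate polynomials of degree $O(dD)$. Using the homogeneous components of the $F_i$, we can evaluate these polynomials without divisions. So their coefficients are found by interpolation in time $(LdD)^{O(1)}$.

By Lemma \ref{l:gradient}, each $(z,t)\in\Gamma$ satisfies $t\ge h(c+ze)$. For all small $z>0$ we have $\Delta(c+ze)\ne0$. Then the least $t$ with $(z,t)\in\Gamma$ is $h(c+ze)$, and the corresponding value $x(z)$ of $\xi$ is the minimizer of $c+ze$. The curve $x(z)$ is semialgebraic and bounded, so it has a limit $x^*\in S$ as $z\to0$. Since $h$ is continuous, $c\cdot x^*=h(c)$.

This describes each coordinate of $x^*$ by a first order formula with a bounded number of variables and $O(L)$ polynomials of degree $O(dD)$. Quantifier elimination yields its Thom encoding in time $(LdD)^{O(1)}$. We arrive at the following result.

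\begin{theorem}\label{t:exact}
There is an algorithm with the following property. Let $S\subset\R^n$ be a nonempty compact basic closed semialgebraic set of value degree $D$. Suppose that its constraints have degree at most $d$, satisfy Condition R and are given by a circuit $\beta$ of size $L$. Then there is an advice of length $(LD)^{O(1)}$ with which, for every $c\in\R^n$, the algorithm computes in time $(LdD)^{O(1)}$ an exact global minimizer of $c\cdot x$ on $S$.
\end{theorem}

\section{Conclusion}

For a bounded number of quantifier blocks, the approximative complexity of the equations produced by real elimination is polynomial in the size of the input and in their own degree. The degrees of auxiliary varieties, multiplicities and singularities do not enter. Our statements are non-uniform, and we do not control the size of the constants in the circuits. In particular, they give no bounds in the bit model.

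\medskip
We leave two questions open. First, the programs of Proposition \ref{p:converse} need not attain their infima. The p--families of value functions of programs of polynomial size {\it with attained minima} form a class between $\VP$ and $\VPb$, and we do not know whether it equals either of them. Second, our parameter $D$ is the total degree of the equation of the optimal value. Its degree in $T$ alone can be exponentially smaller, and we do not know whether this smaller number already controls the complexity.

\end{document}
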